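\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\title{One-impulse delayed feedback makes a class of neurons stimulated with
Poisson stream reliable, even without leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic neuron, which is reset at each firing, is stimulated with a
Poisson stream and with its own spikes, returned through a delay line that holds
one impulse at a time. We assume that the mean waiting time for a spike is
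bounded over all states, and that beyond a recovery time $\rho\ge0$ the
interspike interval density is positive and the neuron can always be triggered
arbitrarily soon. For any delay greater than $6\rho$, it is proven that two
copies of the system, started from any states and given the same stimulus, almost
surely end up firing identical spike trains. The only exception is a neuron that
merely repeats its input. No leak or other contraction is assumed. The statement
is false without the line, and false for a line that never loses impulses.
\end{abstract}

\section{Introduction}

When one fluctuating stimulus is presented to a neuron several times, the spikes
tend to appear at the same moments in every trial \cite{Bryant,Mainen}. This
property is called reliability. It does not follow from determinism, because
different trials start from different states. Nor does it follow from convergence
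to a stationary regime. The perfect integrator, which fires at every $m$-th input
impulse, is deterministic, and under Poisson stimulation its statistics becomes
stationary. Yet two perfect integrators started with different counts never fire
together.

The usual explanation of reliability is some form of contraction: a leak
\cite{Knight,Brette}, or a negative Lyapunov exponent \cite{Teramae}. General
criteria of synchronization by common noise \cite{Flandoli,Newman} also start
from stability properties of trajectories. Feedback is known to be able to work
in the opposite direction. It can make pulse-coupled oscillators unreliable
\cite{Lin}, and a delayed loop can store its initial condition as one of many
coexisting firing patterns \cite{Foss}.

Vidybida \cite{V2015} considered an arbitrary deterministic neuron with reset,
whose spikes return to its input through a line able to hold a single impulse. He
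proved that under Poisson stimulation the output interspike intervals (ISI) do
not form a Markov chain of any order. Later work treats inhibitory feedback
\cite{Vinh} and calculates ISI distributions \cite{Shchur1,Shchur2}. These
results describe the probability law of the output. Here we ask a question about
individual spike trains, which to our knowledge has not been posed for this
system: does the stimulus determine the output?

We prove that it does. The class of neurons is that of \cite{V2015}, with two
added conditions: the neuron can be triggered arbitrarily soon from any state,
and its mean waiting time for a spike is bounded. In this class every neuron
which does not merely repeat its input becomes reliable when equipped with the
line, whatever the delay. A recovery time $\rho$ after firing is also allowed, if
the delay exceeds $6\rho$. No leak, continuity or monotonicity of the
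subthreshold dynamics is required. In particular, the line makes the perfect
integrator reliable, and for short delays we find how long this takes. We also
show that the first added condition cannot be omitted.

The method comes from the road coloring problem for finite automata. We use the
stable pairs of Culik, Karhum\"aki and Kari \cite{Culik}, and Trahtman's
observation that two maximal non-merging sets which differ in one element yield a
stable pair \cite[Lemma 3]{Trahtman}. For finite automata with random input, the
link between synchronization and being a function of the input was established by
Yano \cite{Yano}. Our state space is uncountable. The finiteness we need is
obtained from the orbits of a point-shift, in the manner of Baccelli and
Haji-Mirsadeghi \cite{Baccelli}. What is new is that a one-impulse line produces
stable pairs for any firing rule in our class, and that these pairs force
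complete synchronization.

\section{Definitions and assumptions}

\subsection{Neuron without feedback}\label{neuron}

The first four conditions are those of \cite{V2015}.
\begin{itemize}
\item Cond0: The neuron is deterministic.
\item Cond1: The stimulus $\omega$ is a Poisson stream of intensity $\lambda>0$.
Its points are called external impulses.
\item Cond2: Firing is possible only on receiving an impulse.
\item Cond3: Each firing returns the neuron to one and the same standard state.
\end{itemize}

Such a neuron is described by a Borel set $\cR$ of nonempty finite subsets of
$]0;\infty[$. Its state is a pair $h=(a,w)$. The \emph{age} $a\ge0$ is the time
since the last firing, and the finite set $w\subset\,]0;a]$ lists the ages at
which impulses have been received since then. An impulse received at age $a$,
after the impulses $w$, triggers the neuron if and only if $w\cup\{a\}\in\cR$.
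Accordingly, $(a,w)$ is a state when no initial segment of $w$, including $w$
itself, belongs to $\cR$. The standard state is $o=(0,\emptyset)$.

Let $p^0(t)$ be the ISI density without feedback. We assume that the following
holds for some \emph{recovery time} $\rho\ge0$.
\begin{itemize}
\item Cond4: $p^0(t)>0$ for almost every $t>\rho$.
\item Cond5: From any state of age at least $\rho$, and for any $\eps>0$, the
neuron fires within time $\eps$ with positive probability.
\item Cond6: From any state, the mean time to the next firing does not exceed a
constant $M<\infty$.
\end{itemize}

For $\rho=0$, Cond4 is the positivity condition of \cite{V2015}. Cond5 and Cond6
are added here. Both are satisfied if there are $m$ and $\eps_0>0$ such that any
$m$ impulses, received within time $\eps_0$ at ages above $\rho$, cause a firing.
The leaky integrate-and-fire neuron, the binding neuron and the perfect
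integrator satisfy all the conditions with $\rho=0$.

\subsection{Feedback line action}\label{line}

The line is the same as in \cite{V2015}.
\begin{itemize}
\item Prop1: A spike that enters the line arrives at the neuron's input after
time $\Delta>0$.
\item Prop2: The line holds at most one impulse. A spike fired while the line is
occupied does not enter it, and is called \emph{lost}.
\item Prop3: An impulse from the line acts exactly as an external one.
\end{itemize}
A spike triggered by the arriving impulse finds the line empty and enters it. If
an arrival coincides with an external impulse, which has probability zero, the
two count as one.

The state of the whole system is $z=(h,s)$. Here $s\in\,]0;\Delta]$ is the time
to live of the impulse in the line, and $s=\infty$ if the line is empty. We write
$o_s=(o,s)$. Let $\Phi_t(z)=\Phi_t(z,\omega)$ be the state at time $t$ of the
system started from $z$ at time $0$, with the events at time $t$ included. It is
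a Borel function of $t$, $z$ and $\omega\,\cap\,]0;t]$. The result of a pause of
length $t$ in the stimulus is $\Psi_tz=\Phi_t(z,\emptyset)$.

A moment at which the system is in the state $o_\Delta$ is called a
\emph{restart}. These are the moments when a spike enters the line. A restart is
\emph{external} if it is a point of $\omega$. After a restart at time $y$, the
next one is the first firing at or after $y+\Delta$. It is external if it occurs
later than $y+\Delta$.

\subsection{Results and proof outline}\label{outline}

By \emph{copies} we mean several instances of the system, each with its own line,
which receive the same stimulus. The copies started from $z$ and $z'$
\emph{merge} at the time
$$
\sigma(z,z')=\inf\{t\ge0:\ \Phi_t(z)=\Phi_t(z')\}.
$$
After that time their states and their spikes coincide.

\begin{definition}
The system is called reliable if $\PP(\sigma(z,z')<\infty)=1$ for all states
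$z,z'$. The neuron is called a repeater if $\{a\}\in\cR$ for almost every
$a\in\,]0;\Delta[$ and for $a=\Delta$.
\end{definition}

Thus a repeater is triggered by a single impulse. Any neuron which needs at least
two impulses to fire is not a repeater.

\begin{theorem}\label{main}
Assume Cond0--Cond6, Prop1--Prop3 and $\Delta>6\rho$. The system is reliable if
and only if the neuron is not a repeater. In the reliable case there is
$T<\infty$ such that
\begin{equation}\label{tail}
\PP\big(\sigma(z,z')>nT\big)\le2^{-n}
\qquad\text{for all } z,z' \text{ and } n=1,2,\dots
\end{equation}
\end{theorem}

For $\rho=0$ there is no restriction on the delay.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, let the neuron not be a repeater.

(a) Let $\omega$ be given on the whole time axis. There is a process
$(z_t)_{t\in\mathbb R}$ which obeys the dynamics of the system, and in which each
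$z_t$ is independent of the stimulus after $t$. It is unique up to modification
and stationary, and $z_t$ is a measurable function of the stimulus up to time $t$.

(b) The bound (\ref{tail}) remains true, with another $T$, if the same system is
stimulated with any simple point process whose conditional intensity lies between
two positive constants.
\end{corollary}

The next two statements show the role of the line and of Cond5. The \emph{count}
of a perfect integrator is the number of impulses it has received since its last
firing.

\begin{proposition}\label{pif}
Consider the perfect integrator with threshold $m\ge3$.

(a) It is not reliable without feedback. It is not reliable with a delay line of
unlimited capacity either.

(b) With the one-impulse line, start two copies with empty lines and with counts
$i$ and $i+j$, where $1\le i<i+j\le m-1$. As $\Delta\to0$ with $\lambda,m$ fixed,
$$
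\EE\,\sigma=\frac{j\,(m-1-j)\,(m-1)\,m!}{2\lambda\,(\lambda\Delta)^m}\,
\big(1+O(\Delta)\big).
$$
\end{proposition}

\begin{proposition}\label{counter}
For every $\Delta>0$ there is a neuron which satisfies Cond0--Cond4 with $\rho=0$
and Cond6, is not a repeater, and is not reliable with the one-impulse line of
delay $\Delta$.
\end{proposition}

The proof of Theorem \ref{main} goes as follows. Copies which never merge cannot
restart at the same external impulse. Hence a stimulus admits only a finite
number $d$ of eventually different responses (Sec.~\ref{finite}). Take $d$ copies
which never merge, and shift an external impulse at which one of them restarts.
Once all the neurons have fired again, the exact position of that impulse is
stored in only one place, the line of that copy. There is no room for a
$(d+1)$-th response, so the eventual response cannot depend on the time to live
(Sec.~\ref{ttl}).

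By Prop3, the arriving impulse can trigger the neuron wherever an external one
can. Changing the time to live therefore moves a restart, and it follows that a
restart can be moved along a pause in the stimulus without changing the eventual
response (Sec.~\ref{pause}). With positive probability it can also be moved across
external impulses, which gives $d=1$ (Sec.~\ref{one}).

We use two classical facts. Steinhaus' theorem says that if $S\subset\mathbb R$
has positive Lebesgue measure, then every sufficiently small $\delta>0$ is a
difference of two elements of $S$. Mecke's formula \cite[Theorem 4.1]{Last} says
that for measurable $F\ge0$,
\begin{equation}\label{mecke}
\EE\sum_{x\in\omega}F(x,\omega)=\lambda\,\EE\int F(x,\omega\cup\{x\})\,dx .
\end{equation}

\section{The proof}

In Secs.~\ref{restarts}--\ref{one} the assumptions of Theorem \ref{main} are in
force.

\subsection{Occurrence of external restarts}\label{restarts}

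Suppose first that the neuron is a repeater. Choose $v\in\,]0;\Delta[$ with
$\{v\}\in\cR$, and let $s$ be $v$ or $\Delta$. Consider the gaps between
neighboring points of $\{0\}\cup\omega\cup\{s,s+\Delta,\dots\}$. None exceeds
$\Delta$. A gap either equals $s$ or $\Delta$, or has an endpoint in $\omega$, and
in the last case its length a.s.\ avoids any given null set. By induction, the
copy started from $o_s$ a.s.\ fires exactly at the points of
$\omega\cup\{s,s+\Delta,\dots\}$. So the copies started from $o_v$ and $o_\Delta$
never merge, and the system is not reliable.

From now until the end of Sec.~\ref{one} the neuron is not a repeater.

\begin{lemma}\label{Lrestart}
Let $H_z$ be the first external restart after time $0$ of the copy started from
$z$. Then $\sup_z\EE H_z<\infty$.
\end{lemma}

\begin{proof}
Let $r$ be the probability that the copy started from $o_\Delta$ fires at time
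$\Delta$. We claim that $r<1$. Suppose $r=1$, and put
$B=\{a\in\,]0;\Delta]:\{a\}\notin\cR\}$. With positive probability there is no
external impulse before $\Delta$, so $\Delta\notin B$. Considering a first firing
at time $\Delta-a$ followed by a pause, we get
$$
0=1-r\ge\int_Bp^0(\Delta-a)\,e^{-\lambda a}\,da .
$$
By Cond4, almost every $a<\Delta-\rho$ lies outside $B$. Therefore
$p^0(a)\ge\lambda e^{-\lambda a}$ almost everywhere on $]0;\Delta-\rho[$. As
$\Delta-\rho>\rho$, the density $p^0$ is positive almost everywhere on
$]0;\infty[$. The same inequality now shows that $B$ is a null set. So the neuron
is a repeater, a contradiction.

From any state the line empties within time $\Delta$. By Cond6, the mean time to
the next restart is at most $\Delta+M$. The cycles between restarts are
independent and identically distributed, and each ends with an external restart
with probability $1-r$. Wald's identity gives
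$\EE H_z\le(\Delta+M)\big(1+(1-r)^{-1}\big)$.
\end{proof}

\begin{lemma}\label{Lforce}
Let finitely many copies be given, in any states, and let $\eps>0$.

(a) With positive probability, all those whose age is at least $\rho$ fire in
$]0;\eps]$.

(b) With positive probability, all of them fire in $]0;\rho+\eps]$.
\end{lemma}

\begin{proof}
(a) Divide $]0;\eps]$ into equal parts, one for each copy concerned. If a copy has
not fired by the beginning of its part, then its age is still at least $\rho$.
Apply Cond5 to a time interval shorter than both this part and the current time
to live. It shows that the copy fires in its part with positive conditional
probability, whatever has happened before.

(b) A copy which has not fired in $]0;\rho]$ has age at least $\rho$ at time
$\rho$. Apply (a) at that time.
\end{proof}

\subsection{Properties of the merging probability}

Put $q(z,z')=\PP(\sigma(z,z')<\infty)$. This is a Borel function. Merging means
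being equal at all large times, so the strong Markov property of $\omega$ gives
\begin{equation}\label{mart}
q(z,z')=\EE\,q\big(\Phi_\tau(z),\Phi_\tau(z')\big)
\end{equation}
for every a.s.\ finite stopping time $\tau$.

We call $z,z'$ \emph{equivalent}, and write $z\approx z'$, if $q(z,z')=1$. This is
an equivalence relation, and $z\approx z'$ implies $q(z,\cdot)=q(z',\cdot)$. We
call $z,z'$ \emph{separated} if $q(z,z')=0$. These notions correspond to the
stable and deadlock pairs of \cite{Culik,Trahtman}. By (\ref{mart}), an equivalent
pair is a.s.\ equivalent at time $\tau$, and a separated pair is a.s.\ separated
at time $\tau$. A pause of length $t$ has probability $e^{-\lambda t}>0$, hence
for every $t\ge0$
\begin{equation}\label{silence}
z\approx z'\ \Rightarrow\ \Psi_tz\approx\Psi_tz',
\qquad\qquad
q(z,z')\ge e^{-\lambda t}q(\Psi_tz,\Psi_tz').
\end{equation}

\subsection{The number of responses is finite}\label{finite}

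\begin{lemma}\label{Ldegree}
There is an integer $d\ge1$ such that

(a) among any $d+1$ copies, a.s.\ some two merge;

(b) there exist $d$ pairwise separated states.
\end{lemma}

\begin{proof}
Take $\omega$ on the whole axis, and put $\mu=\EE H_{o_\Delta}$. For
$x\in\omega$, let $O_x$ be the copy started from $o_\Delta$ at time $x$, and let
$H(x)\in\omega$ be its next external restart. The orbit $x,H(x),H(H(x)),\dots$ is
a renewal sequence with mean step $\mu$. By the law of large numbers and
(\ref{mecke}), a.s.\ every orbit has asymptotic density $1/\mu$.

Put two points of $\omega$ in the same \emph{family} if their orbits meet, that
is, if their copies merge. Orbits from different families are disjoint subsets of
$\omega$, and $\omega$ has density $\lambda$. So there are at most $\lambda\mu$
families. Their number is invariant under time shifts. By ergodicity of the
Poisson stream it is a.s.\ a constant, which we call $d$.

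By Lemma \ref{Lrestart}, any copy a.s.\ coincides with some $O_x$ from its first
external restart on. This proves (a).

The smallest elements of families, if there are any, form a stationary point
process with at most $d$ points on the whole axis. Such a process is a.s.\ empty.
Hence every family contains infinitely many negative points.

For an integer $n$ and $x\in\omega$, $x<n$, let $Z_n(x)$ be the state of $O_x$ at
time $n$. If $H(x)<n$, then $Z_n(x)=Z_n(H(x))$. By (\ref{mecke}), the mean number
of points $x<n$ with $H(x)\ge n$ is $\lambda\mu<\infty$. So $Z_n(\cdot)$ a.s.\
takes finitely many values. Let $K_n$ be the set of values that it takes
infinitely often. Each family contributes to $K_0$, and different families
contribute different states. Thus $|K_0|\ge d$.

Since there are finitely many values, $K_n=\Phi_n(K_0)$ for $n>0$, and so
$|K_n|\le|K_0|$. By stationarity these two numbers have the same distribution, so
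they are a.s.\ equal. Therefore, a.s., no two of the copies started from $K_0$ at
time $0$ ever merge. But $K_0$ is determined by the stimulus up to time $0$, which
is independent of the later stimulus. By Fubini's theorem, for almost every past
the elements of $K_0$ are pairwise separated. This proves (b).
\end{proof}

A set of $d$ pairwise separated states will be called a \emph{clique}. By
(\ref{mart}), the image of a clique under $\Phi_t$ is a.s.\ a clique.

\subsection{Dependence on the time to live can be eliminated}\label{ttl}

\begin{lemma}\label{Lexchange}
Let $0<\eps<\Delta-\rho$. There are a state $h$ of the neuron and a set
$S\subset\,]\Delta-\rho-\eps;\Delta[$ of positive measure such that
$(h,s)\approx(h,s')$ for all $s,s'\in S$.
\end{lemma}

\begin{proof}
Start copies $1,\dots,d$ from a clique $z_i=(h_i,s_i)$. Given $\theta>0$, call a
point $x\in\omega$ \emph{good} if
\begin{itemize}
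\item[(i)] $\theta-\rho-\eps<x<\theta$, and copy 1 restarts at $x$;
\item[(ii)] every copy fires in $]x;\theta]$;
\item[(iii)] $\Phi_\theta(z_1),\dots,\Phi_\theta(z_d)$ form a clique.
\end{itemize}
This property depends only on $x$ and $\omega\,\cap\,]0;\theta]$.

Let $x$ be the first external restart of copy 1. By Lemma \ref{Lforce}(b), with
positive probability all the copies fire in $]x;x+\rho+\eps/2]$. Then (i) and (ii)
hold for some rational $\theta$, while (iii) holds a.s.\ for all rational
$\theta$. So we can fix $\theta$ for which a good point exists with positive
probability. By (\ref{mecke}), there is a finite set $\eta\subset\,]0;\theta]$
such that
$$
X=\{x\notin\eta:\ x\text{ is good for the stimulus }\eta\cup\{x\}\}
$$
has positive measure. We now examine how the states at time $\theta$ depend on
$x\in X$.

Let $\Lambda$ be the set of all numbers $u+k\Delta\le\theta+\Delta$, where
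$k=0,1,\dots$, and $u$ is a point of $\eta$ or a finite $s_i$. This set is finite
and does not depend on $x$.

Consider a copy $i\ge2$. It does not restart at $x$, because it would then merge
with copy 1, contrary to (iii). So each of its restarts in $]0;\theta]$ occurs at
a point of $\eta$ or at an arrival from its line. Each arrival occurs at $s_i$ or
$\Delta$ after such a restart. By induction, all its arrival times belong to
$\Lambda$, including the one pending at time $\theta$. By (ii), its last firing up
to time $\theta$ and all the impulses it has received since are later than $x$.
Hence they belong to $\Lambda$ too. It follows that $\Phi_\theta(z_i)$ takes
finitely many values as $x$ runs through $X$.

Copy 1 receives nothing from its line in $]x;\theta]$, as $\theta<x+\Delta$. By
(ii), the state of its neuron at time $\theta$ is determined by a subset of
$\eta$, and so takes finitely many values. Its time to live is $x+\Delta-\theta$.

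Hence there is a set $X'\subset X$ of positive measure on which the clique (iii)
has the form
$$
(h,\,x+\Delta-\theta),\ z_2',\ \dots,\ z_d',
$$
with $h,z'_2,\dots,z'_d$ independent of $x$. Put $S=X'+\Delta-\theta$. For
$s,s'\in S$, start $d+1$ copies from $(h,s)$, $(h,s')$, $z'_2,\dots,z'_d$. By
Lemma \ref{Ldegree}(a), some two of them a.s.\ merge. Every pair other than the
first two copies is separated. Therefore $(h,s)\approx(h,s')$.
\end{proof}

Put $L=\Delta-3\rho$. The assumption $\Delta>6\rho$ means that $L>3\rho$.

\begin{lemma}\label{Lclass}
There is an equivalence class $\cC$ such that the set
$V=\{v\in\,]0;L[\,:o_v\in\cC\}$ has full measure in $]0;L[$.
\end{lemma}

\begin{proof}
Fix $\eps\in\,]0;L/2[$, and take $h$ and $S$ from Lemma \ref{Lexchange}. By
Steinhaus' theorem there is $\delta_0>0$ such that for each
$\delta\in\,]0;\delta_0[$ we have $(h,s)\approx(h,s+\delta)$ with some
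$s>\Delta-\rho-\eps$. Note that $s>\rho+\eps$.

Before time $s$, the neurons of these two copies receive the same impulses. By
Lemma \ref{Lforce}(b), with positive probability they first fire at a common time
$\tau\le\rho+\eps$. Their states are then $o_{s-\tau}$ and $o_{s+\delta-\tau}$. By
(\ref{mart}), there is a number $u>\Delta-2\rho-2\eps$ with
$o_u\approx o_{u+\delta}$.

Repeat the argument for this new pair. The time of the first firing now has the
density $p^0$ on $]0;u[$. By Cond4 and (\ref{mart}),
$o_{u-t}\approx o_{u+\delta-t}$ for almost every $t\in\,]\rho;u[$. Thus, for each
$\delta\in\,]0;\delta_0[$,
$$
o_v\approx o_{v+\delta}\qquad\text{for almost every }v\in\,]0;L-2\eps[\,.
$$
By Fubini's theorem, in any subinterval of $]0;L-2\eps[$ shorter than $\delta_0$
almost all $v$ give states $o_v$ of a single class. Overlapping intervals have the
same class. So one class serves the whole of $]0;L-2\eps[$. It remains to let
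$\eps\to0$.
\end{proof}

\subsection{Action of a pause and of a single impulse}\label{pause}

Let $g(t)=\Phi_t(o_\Delta,\{t\})$. This is the state reached from a restart by a
pause of length $t$ which ends with one external impulse.

\begin{lemma}\label{Lpause}
(a) $\Psi_to_\Delta\approx o_\Delta$ for every $t\ge0$.

(b) $g(t)\in\cC$ for almost every $t>0$.
\end{lemma}

\begin{proof}
Fix $b\in V$ with $b>\rho$. Call a pair $(a,w)$ \emph{ready} if it is a state of
the neuron, $a<b$, $w\subset\,]0;a[$ and $w\cup\{a\}\in\cR$. Since
$\int_0^bp^0(t)\,dt>0$, there is $n\ge0$ for which the ready pairs with $|w|=n$
form a set of positive $(n+1)$-dimensional Lebesgue measure.

For a ready pair, apply the stimulus $w$ during the time $]0;a]$ to the copies
started from $o_a$ and $o_b$. By Prop3, the first copy is triggered at time $a$ by
the impulse from its line. The second copy does not fire. Hence
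$$
\Phi_a(o_a,w)=o_\Delta,\qquad\Phi_a(o_b,w)=\big((a,w),\,b-a\big).
$$
If $a\in V$, then $o_a\approx o_b$, and by (\ref{mart}) these two states are
equivalent for almost every such $w$. By Fubini's theorem, there are a single $w$
and a set $A\subset\,]0;b[$ of positive measure such that for all $a\in A$
\begin{equation}\label{ya}
(a,w)\text{ is ready},\qquad b-a\in V,\qquad
y_a:=\big((a,w),\,b-a\big)\approx o_\Delta .
\end{equation}

(a) If $\delta>0$ and both $a$ and $a+\delta$ belong to $A$, then
$\Psi_\delta y_a=y_{a+\delta}$. By (\ref{silence}) and (\ref{ya}),
$\Psi_\delta o_\Delta\approx y_{a+\delta}\approx o_\Delta$. By Steinhaus' theorem
this holds for all small $\delta>0$. Then (\ref{silence}) gives
$\Psi_{t+\delta}o_\Delta\approx\Psi_to_\Delta$ for all $t$, and (a) follows.

(b) Apply (\ref{mart}) to the pair $\Psi_uo_\Delta\approx o_\Delta$, with $\tau$
the first external impulse. We obtain $g(u+t)\approx g(t)$ for each $u>0$ and
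almost every $t$. By Fubini's theorem, almost all $g(t)$ lie in one class. To
identify it, choose $a\in A$ such that $A\,\cap\,]a;b[$ has positive measure, and
apply (\ref{mart}) in the same way to $y_a\approx o_\Delta$. For almost every
$t>0$ with $a+t\in A$, we get from (\ref{ya})
$$
g(t)\approx\Phi_t(y_a,\{t\})=o_{b-a-t}\in\cC .
$$
So the class is $\cC$.
\end{proof}

\subsection{Only one response remains}\label{one}

Let $x_1<x_2<\dots$ be the external impulses after $x_0=0$. Denote by $O_i$ the
copy started from $o_\Delta$ at time $x_i$.

\begin{lemma}\label{Llink}
Almost surely, for every $i\ge1$ the following holds: if $O_i$ fires in
$]x_i+3\rho;\,x_i+L[$, then $O_{i-1}$ and $O_i$ merge.
\end{lemma}

\begin{proof}
At time $x_i$ the copy $O_{i-1}$ is in the state $g(x_i-x_{i-1})$, which a.s.\
belongs to $\cC$ by Lemma \ref{Lpause}(b). Fix $v\in V$, and start an auxiliary
copy from $o_v$ at time $x_i$. It a.s.\ merges with $O_{i-1}$.

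Let $x_i+\tau$ be the first firing of $O_i$ strictly after $x_i+3\rho$, and
suppose that $\tau<v$. Up to that moment neither $O_i$ nor the auxiliary copy has
received anything from its line. So both fire at $x_i+\tau$, and their states are
$o_{\Delta-\tau}$ and $o_{v-\tau}$. Both subscripts lie in $]0;L[$. Moreover,
$x_i+\tau$ is a point of $\omega$, and the differences $x_k-x_i$, $k>i$, a.s.\
avoid any given null set. Hence both subscripts a.s.\ lie in $V$, and the two
states are equivalent.

By the strong Markov property, $O_i$ a.s.\ merges with the auxiliary copy, and so
with $O_{i-1}$, on the event $\tau<v$. Now let $v$ tend to $L$ along a sequence in
$V$.
\end{proof}

\begin{lemma}\label{Lpositive}
$q(o_\Delta,z)>0$ for every state $z$.
\end{lemma}

\begin{proof}
By (\ref{silence}) and Lemma \ref{Lpause}(a),
$q(o_\Delta,z)\ge e^{-\lambda t}q(o_\Delta,\Psi_tz)$ for all $t$. If
$\Psi_tz=o_\Delta$ for some $t$, we are done. Otherwise the copy started from $z$
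does not fire during a pause, and $\Psi_\Delta z$ has an empty line and age at
least $\Delta>\rho$. So we may assume that $z$ itself has an empty line and age at
least $\rho$.

Choose $\eps>0$ with $3\rho+2\eps<L$. By Cond5, there is $k\ge1$ such that with
positive probability $x_k<\eps$ and the copy started from $z$ first fires at
$x_k$. This firing is a restart, so from then on this copy coincides with $O_k$.

Given this, with positive probability there is no external impulse in
$]x_k;3\rho+\eps]$. The lines of $O_1,\dots,O_k$ deliver nothing before time
$\Delta$, so at time $3\rho+\eps$ all these copies have age at least $\rho$. By
Lemma \ref{Lforce}(a), with positive conditional probability they all fire in
$]3\rho+\eps;3\rho+2\eps]$. This interval is contained in
$]x_i+3\rho;x_i+L[$ for $i=1,\dots,k$. By Lemma \ref{Llink}, the copies
$O_0,O_1,\dots,O_k$ then all merge. Since $O_0$ is the copy started from
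$o_\Delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The repeater was treated in Sec.~\ref{restarts}. For any other neuron, suppose
that $d\ge2$. Run two separated copies until the first of them restarts. By
(\ref{mart}), this gives a state $z$ with $q(o_\Delta,z)=0$, contrary to Lemma
\ref{Lpositive}. Hence $d=1$, and the system is reliable by Lemma
\ref{Ldegree}(a).

By Lemma \ref{Lrestart}, there is $T_1$ with $\PP(H_z>T_1)\le1/8$ for all $z$. The
copies $O_i$ with $x_i\le T_1$ are finite in number, and a.s.\ they all merge.
Choose $T\ge T_1$ such that they have all merged by time $T$ with probability at
least $3/4$. This $T$ does not depend on any initial state. If $H_z\le T_1$, the
copy started from $z$ coincides with one of these $O_i$ from time $H_z$ on. So
$$
\PP\big(\sigma(z,z')\le T\big)\ge\tfrac34-\tfrac18-\tfrac18=\tfrac12
\qquad\text{for all }z,z'.
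$$
The Markov property at the times $T,2T,\dots$ now gives (\ref{tail}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Let $\zeta_t^n$ be the state at time $t$ of the copy started from $o_\Delta$
at time $t-nT$. By (\ref{tail}), $\PP(\zeta_t^{n+1}\ne\zeta_t^n)\le2^{-n}$. By the
Borel--Cantelli lemma, $\zeta_t^n$ is a.s.\ equal to one state $\zeta_t$ for all
large $n$. The process $\zeta_t$ is stationary, and $\zeta_t$ is a function of the
stimulus up to time $t$. For $t<t'$, the copies started at $t-nT$ and $t'-nT$
differ at time $t'$ with probability at most $2^{-n}$. Hence the dynamics a.s.\
takes $\zeta_t$ to $\zeta_{t'}$. For any process $z_t$ as in the statement, apply
(\ref{tail}) conditionally on $z_{t-nT}$. This gives
$\PP(z_t\ne\zeta_t^n)\le2^{-n}$, so $z_t=\zeta_t$ a.s.

(b) Let the conditional intensity $\lambda^*(t)$ lie in $[\lambda_-;\lambda_+]$.
Given the past, the law of the stimulus on an interval of length $T$ has the
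density
$$
\prod_{x}\frac{\lambda^*(x)}{\lambda}\,
\exp\Big(-\!\int(\lambda^*(t)-\lambda)\,dt\Big)
$$
with respect to the Poisson law, the product being over the impulses in the
interval \cite[Sec.~7.2]{Daley}. Choose $N$ such that the Poisson stream has more
than $N$ points there with probability at most $1/4$. Then any two copies merge
during the interval with conditional probability at least
$\frac14\min(1,\lambda_-/\lambda)^Ne^{-\lambda_+T}>0$. Iteration gives
(\ref{tail}) with a multiple of $T$ in place of $T$.
\end{proof}

\subsection{The perfect integrator}

\begin{proof}[Proof of Proposition \ref{pif}]
(a) Without feedback, the difference of the counts of two copies is conserved
modulo $m$. With a line, put $n=m-1$, and let $W$ be the count plus the number of
impulses in the line. An external impulse adds $1$ to $W$, and an arrival does not
change it. A firing subtracts $n$ if the spike enters the line, and $n+1$ if the
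spike is lost. Thus
\begin{equation}\label{W}
W(t)\equiv W(0)+\#\{\text{external impulses}\}-\#\{\text{lost spikes}\}\pmod n .
\end{equation}
A line of unlimited capacity loses nothing. As $n\ge2$, two copies whose values of
$W$ differ by $1$ then never merge.

(b) Divide the stimulus into \emph{clusters}. A cluster begins with an external
impulse, and ends as soon as time $2\Delta$ has passed without one. It has more
than $k$ impulses with probability $(1-e^{-2\lambda\Delta})^k=O(\Delta^k)$. During
a pause the line can trigger the neuron at most once, so at the end of a cluster
the line is empty. The count then belongs to $\{1,\dots,n\}$, because the last
firing, if any, has been followed by an arrival. So at the ends of clusters the
count is determined by (\ref{W}).

A loss requires $m$ external impulses within time $\Delta$ after a restart, and
the first restart in a cluster is external. Hence a cluster of at most $m$
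impulses causes no loss. Call a cluster \emph{dense} if it has exactly $m+1$
impulses, all within time $\Delta$ of the first. A cluster of $m+1$ impulses
causes a loss if and only if it is dense and the count before it equals $n$. The
loss is then single. A cluster is dense with probability $\gamma(1+O(\Delta))$,
where $\gamma=(\lambda\Delta)^m/m!$.

Group the clusters, each with the waiting time before it, into blocks of $n$. The
blocks are independent and identically distributed. Their durations $D_k$ have
mean $(n/\lambda)(1+O(\Delta))$ and bounded second moment. Let
$J_k\in\{0,\dots,n-1\}$ be the difference of the two counts modulo $n$ after $k$
blocks, so that $J_0=j$. Let $\nu$ be the first $k$ with $J_k=0$.

For each $l=1,\dots,n$, with probability $\gamma(1+O(\Delta))$ the $l$-th cluster
of a block is dense and the others are single impulses. All other blocks able to
cause a loss have total probability $O(\gamma\Delta)$. Single impulses move the
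count cyclically through $1,\dots,n$. So exactly one value of $l$ causes a loss in
the first copy, and exactly one in the second. If $J_k\ne0$, these two values are
different, and they shift $J_k$ by one unit in opposite directions.

The function $\varphi(J)=J(n-J)$ vanishes at $0$ and $n$, and its second
difference is $-2$. Therefore, uniformly on the event $k<\nu$,
$$
\EE\big(\varphi(J_{k+1})-\varphi(J_k)\mid\text{first $k$ blocks}\big)
=-2\gamma\big(1+O(\Delta)\big).
$$
Optional stopping gives $\EE\nu=j(n-j)(2\gamma)^{-1}(1+O(\Delta))$. By Wald's
identity, the end of block $\nu$ has mean
$$
\frac{j(n-j)\,n}{2\lambda\gamma}\,\big(1+O(\Delta)\big).
$$

The copies have not merged by the end of block $\nu-1$. After block $\nu$ they
have equal counts and empty lines, so they merge no later than at the next firing.
Hence $\EE\sigma$ differs from the last expression by at most
$\EE D_\nu+m/\lambda$. Finally,
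$$
(\EE D_\nu)^2\le\EE\sum_{k\le\nu}D_k^2=\EE\nu\cdot\EE D_1^2=O(1/\gamma),
$$
so the relative error made is $O(\gamma^{1/2})=O(\Delta)$.
\end{proof}

\subsection{Cond5 cannot be omitted}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $\Sigma$ be the perfect integrator with threshold 2, together with its
one-impulse line of delay $\Delta$. Call an ISI of $\Sigma$ \emph{marked} if it is
longer than $\Delta$ and the first of its two impulses comes in its first half. A
marked ISI outlasts the impulse in the line, so it ends with an external restart.

Define a new neuron as follows. After firing it waits for two impulses, at ages
$a_1<a_2$. It fires at $a_2$, unless $a_2>\Delta$ and $a_1<a_2/2$. In that case it
stays silent and starts an internal replica of $\Sigma$ from the state $o_\Delta$.
It passes all further impulses to the replica as external ones, and fires when the
replica completes its first marked ISI.

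This neuron satisfies Cond0--Cond3 and is not a repeater. Cond4 holds with
$\rho=0$, because $p^0(t)\ge\frac12\lambda^2te^{-\lambda t}$. To check Cond6, take
any state of the replica. After a pause of length $2\Delta$ its line is empty and
its count is 1. So it completes a marked ISI if the only impulses in $]0;6\Delta]$
are one in $]2\Delta;3\Delta]$ and one in $]5\Delta;6\Delta]$. This event has a
fixed positive probability, which gives Cond6.

Now equip the new neuron with the line. Put $u_0=0$, and let $u_1<u_2<\dots$ be
the ends of the marked ISIs of $\Sigma$, started from $o_\Delta$ at time $0$.
Suppose that the new system restarts at $u_k$. On $]u_k;u_{k+1}[$ it fires exactly
as $\Sigma$ does. At $u_{k+1}$ it stays silent, with an empty line, and its
replica takes over the trajectory of $\Sigma$. Its next firing is a restart at
$u_{k+2}$.

Hence the copy started from $o_\Delta$ at $u_0$ fires only in the intervals
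$[u_k;u_{k+1}[$ with even $k$. The copy started from $o_\Delta$ at $u_1$ fires
only in those with odd $k$. The two never fire together. By the strong Markov
property, their states at time $u_1$ a.s.\ form a separated pair.
\end{proof}

\section{Conclusions and Discussion}

A neuron which satisfies Cond0--Cond6 and is not a repeater becomes reliable when
it is equipped with a one-impulse feedback line of delay $\Delta>6\rho$. In the
stationary regime its spike train is a function of the stimulus, and the influence
of the initial state disappears completely after a random time with an exponential
tail. For this class, this also proves the existence and uniqueness of the
stationary regime assumed in \cite{V2015}.

The line thus has two effects. According to \cite{V2015}, it makes the next ISI
depend on arbitrarily many previous ISIs. According to Theorem \ref{main}, it
erases the initial state, even in a neuron which on its own would keep it forever.
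The second effect depends on the limited capacity of the line. For the perfect
integrator this is seen directly from (\ref{W}): two copies are brought together
by the spikes their lines reject.

The proof gives no value for $T$ in (\ref{tail}), and Proposition \ref{pif} shows
that $T$ can be very large for short delays. We do not claim that the factor 6 in
$\Delta>6\rho$ is the best possible. Intrinsic noise is excluded by Cond0.

Two questions are left open. The neuron of Proposition \ref{counter} is built for
one exact value of the delay. We do not know whether a fixed neuron without Cond5
can be unreliable for a set of delays of positive measure, apart from those delays
for which it is a repeater. Also, Lemma \ref{Lexchange} uses the fact that two
copies which send the same spike into their lines have merged. This fails for a
line of larger finite capacity and for a network, so those cases need another
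argument.

\end{document}
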